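# Universal Confidence Sets for Convex Constraint Sets in White Noise – Adaptation and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subset- and superset-approximations enclose the constraint set $\{g_0\le 0\}$ of a decision problem with a prescribed probability. We ask how tight they can be if neither a growth function nor the smoothness of $g_0$ is known. The function $g_0$ is bounded by one and observed in Gaussian white noise on a convex body in $R^p$, $p\ge2$, and the constraint set is convex. We construct approximations that are valid under these assumptions alone.

For every quasiconvex $g_0$, the volume between them is as small as for any other pair that is valid under the same assumptions, even one tuned to $g_0$. This holds up to a constant depending on $p$ and a factor $\log n$ in the sample size. In the plane, again for quasiconvex $g_0$, a superset-approximation can be optimal point by point at the price of a factor $(\log n)^{3/2}$. This yields an adaptive Hausdorff radius and adaptive bounds for the optimal value.

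Examples on the cube show that the logarithmic factors in the volume bound and in the pointwise bound are sharp. They also show that for $p\ge3$ every valid procedure loses a power of $n$, at some quasiconvex $g_0$, for the radius and for the optimal value.

**Keywords:** universal confidence sets, growth function, relaxation, quasiconvexity, adaptation

**MSC:** 90C15, 62G15, 52A20

## 1 Introduction

The universal confidence sets of Pflug [13] and Vogel [16] are valid for each sample size, but their radii depend on a growth function of the unknown problem. Vogel [17] proposed to replace this knowledge by relaxation. A relaxed constraint gives a superset-approximation of the constraint set, and a tightened constraint gives a subset-approximation. The gap between the two shows how good they are. For quasiconvex functions, distances between such sets also provide a radius.

These results assume a known uniform error bound for the estimated function. In curve estimation this usually means that its smoothness is known. Moreover, they establish validity only. They do not tell whether a wide gap is caused by the data or by the method.

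We study this question in the white noise model, for a constraint function bounded by one and a convex constraint set in $R^p$, $p\ge 2$. The competitors are all procedures that are valid in this model, and they may be designed for the true function. If the true function is quasiconvex, we obtain the following answers at each fixed confidence level.

- In every dimension, one procedure matches the gap volume of every competitor, up to a constant depending on $p$ and a factor $\log n$ in the sample size (Theorem 1). Its subset-approximation is optimal point by point at the same price.
- In the plane, the superset-approximation can also be made optimal point by point. The exact price is $(\log n)^{3/2}$ (Theorems 2 and 3). A radius of the form suggested in [17] then attains its benchmark at this price.
- For $p\ge3$ this is impossible. The radius, and even the interval for the optimal value of a linear objective, must sometimes exceed the benchmark by a power of $n$ (Theorem 3).

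We do not determine the best power in the last statement, and we do not consider computation.

Benchmarks for individual functions were attained by Cai, Low and Xia [4] for intervals at a point of a univariate monotone or convex function. Multiscale bands for such functions are due to Dümbgen [6] and, in several variables, to Datta, Mukherjee and Sen [5]. Mammen and Polonik [10] give asymptotic confidence regions for level sets of smooth densities. Müller et al. [12] study subset-approximations for monotone regression from a minimax point of view. Brunel [3] estimates a convex set from its noisy indicator and adapts to polytopes. Least squares estimation of quasiconvex functions is treated in [11], and adaptive confidence sets for solutions of stochastic programs in [15]. We know of no earlier result on optimality at each function for multivariate convex constraint sets.

Three known ideas enter the proofs. We scan averages over many scales and shapes, as in [1] and [7]. The geometric step adapts the cap covering method of [8] and [2] to the exterior of a convex body. The lower bounds use second moments of likelihood ratios, as in [9].

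Section 2 contains the model and the benchmarks. Section 3 treats the volume in all dimensions, and section 4 the radius and the optimal value. Section 5 proves the lower bounds.

## 2 Universal Confidence Sets

Let $D\subset R^p$, $p\ge2$, be a convex body of volume $|D|=1$. Let $\mathcal G$ be the class of measurable functions $g:D\to[-1,1]$ for which
$$M(g):=\{x\in D: g(x)\le0\}$$
is convex or empty. The true function is $g_0\in\mathcal G$, and $M_0:=M(g_0)$. For $n\ge3$ we observe
$$Y_n(A)=\int_A g_0+n^{-1/2}W(A),\qquad A\subset D,$$
where $W$ is Gaussian white noise. We put
$$Z(A):=|A|^{-1/2}Y_n(A),\qquad \theta(A):=|A|^{-1/2}\int_Ag_0 .$$

A function is quasiconvex if all its lower level sets are convex. We write $t_\pm=\max\{\pm t,0\}$, $d$ for the Euclidean distance and $d_H$ for the Hausdorff distance, which is infinite if exactly one of the sets is empty. For an ellipsoid $E$, $tE$ is the dilate about its center. The set $\operatorname{cone}(z,A)$ is the union of the rays from $z$ through points of $A$.

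Constants $c,C>0$ depend only on $p$ and may change between occurrences. For the theorems of John, Helly, Blaschke and Brunn–Minkowski see [14].

**Definition.** A pair $(A^{sub},A^{sup})$ of jointly measurable random subsets of $D$, computed from $Y_n$, is *valid* if
$$P_g\{A^{sub}\subset M(g)\subset A^{sup}\}\ge 3/4\qquad\text{for all }g\in\mathcal G. \tag{1}$$

For a convex, possibly empty set $Q\subset D$ let
$$\delta(Q)^2:=\int_{Q\triangle M_0}g_0^2 .$$
We call $Q$ *$r$-admissible* if $\delta(Q)\le r$. The *benchmarks* are
$$M^-(r):=\bigcap Q,\qquad M^+(r):=\bigcup Q,\qquad \Delta(r):=\sup d_H(Q,M_0),$$
where $Q$ runs through the $r$-admissible sets. They describe the uncertainty that no valid pair can remove.

**Lemma 1.** Let $(A^{sub},A^{sup})$ be valid and $r=1/(2\sqrt n)$. For each $r$-admissible $Q$, both $Q$ and $M_0$ lie between $A^{sub}$ and $A^{sup}$ with probability at least $1/4$. In particular, each point of $M^+(r)\setminus M^-(r)$ belongs to $A^{sup}\setminus A^{sub}$ with probability at least $1/4$, and
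$$\mathbb E|A^{sup}\setminus A^{sub}|\ge\tfrac14|M^+(r)\setminus M^-(r)|.$$

**Proof.** Let $g=\min\{g_0,0\}$ on $Q$ and $g=\max\{g_0,\varepsilon\}$ elsewhere. Then $M(g)=Q$, and $\|g-g_0\|_2\to\delta(Q)$ as $\varepsilon\downarrow0$. The total variation distance between $P_g$ and $P_{g_0}$ is at most $\sqrt{n/(2\pi)}\,\|g-g_0\|_2$, which is below $1/4$ for small $\varepsilon$. Applying (1) to $g$ and to $g_0$ gives the first claim.

Each point of $M^+(r)\setminus M^-(r)$ lies in $Q\triangle M_0$ for some admissible $Q$. This and Fubini's theorem give the other claims. □

## 3 Relaxation

We relax inequalities for averages over ellipsoids. Let $m:=\lceil\log_2n\rceil$.

**Lemma 2.** There is a family $\mathcal T$ of at most $C^m$ sequences $(E_1,\dots,E_m)$ of ellipsoids in $D$, with
$$(2p)^{-p}4^{-j}\le|E_j|\le4^{-j},$$
that has the following property. Whenever $D\supset V_1\supset\dots\supset V_m$ are convex and $|V_j|\ge4^{-j}$, some sequence in $\mathcal T$ satisfies $E_j\subset V_j$ for all $j$.

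**Proof.** Say that $E$ *fits* a convex body $Q$ if $E\subset\operatorname{int}Q$ and $Q\subset\operatorname{int}(2pE)$. By John's theorem every convex body is fitted by an ellipsoid. The same ellipsoid fits all sufficiently close convex bodies.

For given $E$, the convex bodies $Q\subset2pE$ with $|Q|\ge|E|/4$ form a compact family. Hence finitely many ellipsoids, the *successors* of $E$, suffice to fit all of them. By affine invariance their number depends only on $p$.

Let $E_0$ fit $D$. Let $\mathcal T$ consist of the sequences in which each $E_j$ is a successor of $E_{j-1}$, lies in $D$, and satisfies the volume bounds.

Given the $V_j$, we choose nested convex bodies $Q_j\subset\operatorname{cl}V_j$ with $|Q_j|=4^{-j}$. For $Q_m$ take a shrunken copy of $\operatorname{cl}V_m$. Then put $Q_j=(1-t)Q_{j+1}+t\operatorname{cl}V_j$ with a suitable $t\in[0,1]$. By induction on $j$ there are successors $E_j$ that fit $Q_j$. They form the required sequence. □

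Let $\mathcal E$ be the set of ellipsoids occurring in $\mathcal T$. Take $V_j=D$ as long as $4^{-j}>|V|$ and $V_j=V$ afterwards. This shows:
$$\text{each convex }V\subset D\text{ with }|V|\ge4^{-m}\text{ contains an }E\in\mathcal E\text{ with }|E|\ge c|V|. \tag{2}$$

Along a sequence in $\mathcal T$, the variables $\sqrt n(Z(E_j)-\theta(E_j))$ are standard normal with correlations at most $C2^{-|i-j|}$. Their covariance matrix therefore has norm at most $C$. By Gaussian concentration and a union bound there is $C_0=C_0(p)\ge1$ such that, with
$$\beta=\beta_{n,\kappa}:=C_0\sqrt{(\log n+\kappa)/n},\qquad\kappa>0,$$
the event
$$\Omega_1:=\Big\{\sum_{j=1}^m(Z(E_j)-\theta(E_j))^2\le\beta^2\text{ for all sequences in }\mathcal T\Big\}$$
has probability at least $1-e^{-\kappa}$.

Call a closed halfspace $H$ *occupied* if $\sum_{j:E_j\subset H}Z(E_j)_-^2>\beta^2$ for some sequence in $\mathcal T$. The approximations are
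$$M^{sub}:=\{x\in D:\text{ every closed halfspace containing }x\text{ is occupied}\},$$
$$M^{sup}:=\{x\in D:\ Z(E)\le\beta\text{ for all }E\in\mathcal E\text{ with }E\subset\operatorname{conv}(\{x\}\cup M^{sub})\}.$$

For the analysis put $\rho^2:=(16(2p)^p+2)\beta^2$. Call an open halfspace $H$ *light* if $\int_{H\cap D}(g_0)_-^2\le\rho^2$. Let $I$ be the set of points of $D$ that lie in no light halfspace. This compact convex set is a weighted floating body of $M_0$.

**Lemma 3.** (i) On $\Omega_1$ we have $M^{sub}\subset M_0\subset M^{sup}$.

(ii) If $g_0$ is quasiconvex, then $M^-(\rho)\subset I\subset M^{sub}$ on $\Omega_1$.

(iii) Every convex $F\subset D$ disjoint from $I$ satisfies $\int_F(g_0)_-^2\le(p+1)\rho^2$.

**Proof.** (i) A point $x\notin M_0$ lies in a closed halfspace $H$ whose interior misses $M_0$. All $E_j\subset H$ have $\theta(E_j)\ge0$, so $H$ is not occupied. Thus $M^{sub}\subset M_0$.

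If $x\in M_0$, then $g_0\le0$ on $\operatorname{conv}(\{x\}\cup M^{sub})$. Hence $x\in M^{sup}$.

(ii) For a light $H$, the set $M_0\setminus H$ is $\rho$-admissible. This gives the first inclusion.

Now let $H$ be a closed halfspace containing a point of $I$, and put $v=(g_0)_-1_H$. No larger open halfspace is light, so $\int v^2\ge\rho^2$. Let
$$s_j:=\max\{s\ge0:|\{v\ge s\}|\ge4^{-j}\}.$$
Since $|\{v>s_j\}|\le4^{-j}$ and $v\le1$,
$$\int v^2\le4\sum_{j=1}^m4^{-j}s_j^2+4^{-m}.$$

Apply Lemma 2 to the convex sets $V_j=\{v\ge s_j\}$. If $s_j>0$, then $E_j\subset H$ and $\theta(E_j)\le-s_j|E_j|^{1/2}$. Consequently
$$\sum_{j:s_j>0}\theta(E_j)_-^2\ge(2p)^{-p}(\rho^2-\beta^2)/4>4\beta^2 .$$
By the triangle inequality, $H$ is occupied on $\Omega_1$.

(iii) We may assume that $F$ is compact. The compact convex sets $F\setminus H$, with $H$ light, have empty intersection. By Helly's theorem, $p+1$ light halfspaces cover $F$. □

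A point of $M^{sup}$ need not belong to the benchmark. We shall show that it lies in a bounded dilate of an ellipsoid that does, and that these ellipsoids have a covering property. The next lemma provides them.

For a convex body $I$ and $z\notin I$, an *entry point of $z$* is the first point of $I$ on some ray from $z$.

**Lemma 4.** There is $R=R(p)\ge1$ with the following property. Let $I$ be a convex body, $x\notin I$, and $L=\operatorname{conv}(\{x\}\cup I)$. Then there is an ellipsoid $B$ with $2B\subset L\setminus I$ such that, for every $z\in B$:

(a) all entry points of $z$ lie in $RB$;

(b) $x=z+t(z-y)$ for some entry point $y$ of $z$ and some $t\in[0,R]$;

(c) the complement of $\operatorname{cone}(z,I)\cup RB$ is covered by at most $C$ convex sets disjoint from $I$.

**Proof.** Choose $2B\subset L\setminus I$ with at least half the supremum of the volumes of ellipsoids in $L\setminus I$. After an affine map, $B$ is the unit ball. We first show that there is $C_1=C_1(p)$ such that
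$$L\cap H\subset C_1B\quad\text{for each closed halfspace }H\ni z\text{ whose interior misses }I. \tag{3}$$
By John's theorem and the choice of $B$, the convex set $L\cap H$ has volume at most $C$. It also contains a ball of radius $1/2$ inside $2B$. A point at distance $t$ from the center of this ball spans with it a volume of at least $ct$. This proves (3). We put $R=5C_1+8$.

(a) Let $y$ be an entry point and $w\in[z,y)$. A closed halfspace that contains $w$ and misses $I$ must contain $z$. Hence $w\in C_1B$ by (3), and in the limit $y\in C_1B$.

(b) The point $z$ lies on a segment from $x$ to an entry point $y$ of $z$. A closed halfspace that contains $z$ and misses $I$ contains $x$, so $\|x-z\|\le C_1+1$. Since $y\notin2B$, we have $\|z-y\|\ge1$.

(c) Fix an entry point $y_0$ of $z$. Let $k\notin\operatorname{cone}(z,I)\cup RB$. By separation there is a unit vector $u$ with $u\cdot(k-z)>0$ and $u\cdot(y-z)\le0$ for all $y\in I$. Put $a=z+u\in2B$.

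For $y\in I$ let $t=u\cdot(z-y)$, so that $0\le t\le\|k-y\|$. The point $w=a+(y-a)/(1+t)$ belongs to $L$ and satisfies $u\cdot(w-z)=0$. By (3), $\|y-a\|\le(1+t)(C_1+2)$. Therefore
$$\|k-y_0\|\le\|k-y\|+\|y-a\|+\|a-y_0\|\le(C_1+3)\|k-y\|+2C_1+4 .$$
As $\|k-y_0\|>4C_1+8$, we obtain
$$d(k,I)\ge3\varepsilon\|k-y_0\|,\qquad\varepsilon:=1/(6C_1+18). \tag{4}$$

Cover $R^p$ by at most $C$ cones
$$\Gamma=\{y_0+s(e+v):\ s\ge0,\ v\perp e,\ \|v\|\le\varepsilon\},\qquad\|e\|=1 .$$
In each cone let $y^*\in I\cap\Gamma$ have maximal height $s$, say $s^*$. Suppose that $k\in\Gamma$ has height at most $s^*$. Then the point of $[y_0,y^*]\subset I$ at the same height is within $2\varepsilon\|k-y_0\|$ of $k$, contrary to (4). So $k$ lies in one of the sets $\Gamma\cap\{s>s^*\}$. These sets are convex and miss $I$. □

**Theorem 1.** There is $C=C(p)$ such that for all $n\ge3$, $\kappa>0$ and $g_0\in\mathcal G$ the following holds on $\Omega_1$, hence with probability at least $1-e^{-\kappa}$.

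(i) $M^{sub}\subset M_0\subset M^{sup}$.

(ii) If $g_0$ is quasiconvex and $r^2=C(\log n+\kappa)/n$, then
$$M^-(r)\subset M^{sub}\qquad\text{and}\qquad|M^{sup}\setminus M^{sub}|\le C\,|M^+(r)\setminus M^-(r)| .$$

**Proof.** By Lemma 3 only the volume bound remains. We take $C$ so large that $r^2\ge2(p+1)\rho^2$.

If $|I|=0$, then $I$ lies in a hyperplane. Lemma 3(iii), applied to both open sides, gives $\int(g_0)_-^2\le r^2$. Then the empty set and all singletons are admissible, so $M^+(r)\setminus M^-(r)=D$ and the bound holds.

Now let $|I|>0$. For each $x\in M^{sup}\setminus I$ choose an ellipsoid $B_x$ according to Lemma 4.

*Step 1: $B_x\subset M^+(r)$.* Write $B=B_x$ and let $z\in B$. Since $M_0$ is admissible, we may assume $s:=g_0(z)>0$.

The convex set $\{g_0<s\}$ does not contain $z$. Hence $g_0\ge s$ on an open half $V$ of the translate of $B$ centered at $z$. Moreover,
$$V\subset2B\subset\operatorname{conv}(\{x\}\cup M^{sub}).$$
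If $|V|\ge4^{-m}$, take $E\subset V$ as in (2). Since $x\in M^{sup}$, we have $s|E|^{1/2}\le\theta(E)\le2\beta$. If $|V|<4^{-m}$, use $s\le1$. In both cases
$$s^2|B|\le C\beta^2. \tag{5}$$

Define the convex sets
$$\Gamma:=\operatorname{cone}(z,M_0\cap RB),\qquad Q:=\operatorname{conv}\big(\{z\}\cup(M_0\cap\Gamma)\big). \tag{6}$$
A point $w\in Q\setminus M_0$ lies on a segment $[z,k]$ with $k\in M_0\cap\Gamma$. The same ray contains a point $k'\in M_0\cap RB$. Since $[k,k']\subset M_0$, we have $w\in[z,k']\subset RB$. By quasiconvexity $g_0\le s$ on $Q$. Thus (5) gives
$$\int_{Q\setminus M_0}g_0^2\le s^2R^p|B|\le C\beta^2 .$$

The cone $\Gamma$ contains $M_0\cap RB$. By Lemma 4(a) it also contains $\operatorname{cone}(z,I)$. Hence $M_0\setminus Q$ lies in the set considered in Lemma 4(c), and Lemma 3(iii) gives
$$\int_{M_0\setminus Q}g_0^2\le C\beta^2 .$$
So $Q$ is $r$-admissible if the constant in $r$ is large enough. Therefore $z\in M^+(r)$.

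*Step 2: covering.* Choose a maximal family of pairwise disjoint ellipsoids $B_{x_i}$. It is countable. For any $x\in M^{sup}\setminus I$ there are an index $i$ and a point $z\in B_x\cap B_{x_i}$.

By Lemma 4(b) for $B_x$, we have $x=z+t(z-y)$ with $t\le R$ and an entry point $y$ of $z$. By Lemma 4(a) for $B_{x_i}$, this $y$ lies in $RB_{x_i}$. Hence $x\in(1+R+R^2)B_{x_i}$.

The $B_{x_i}$ are disjoint subsets of $M^+(r)\setminus I$. Therefore
$$|M^{sup}\setminus M^{sub}|\le|M^{sup}\setminus I|\le C\sum_i|B_{x_i}|\le C|M^+(r)\setminus M^-(r)| .\qquad\square$$

In the terminology of [17], the two sets are subset- and superset-approximations with tail behavior function $e^{-\kappa}$.

If the sample size is $Cn(\log n+\kappa)$ with $C$ large, the number $r$ in Theorem 1 is at most $1/(2\sqrt n)$. By Lemma 1, the gap volume is then at most a constant times the expected gap volume of any valid pair at sample size $n$.

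**Remark.** The proof of (ii) uses $g_0$ only through lower bounds for $|g_0|$ on sets where its sign is constant. Let $\tilde g\in\mathcal G$ be quasiconvex with $M(\tilde g)=M_0$ and $|\tilde g|\le|g_0|$. Then (ii) holds with the benchmarks of $\tilde g$, even if $g_0$ is not quasiconvex. This covers monotone inner and outer growth functions, since the signed distance to a convex body is a convex function.

**Example.** Let $g_0=-1$ on a convex body $K\subset D$ and $g_0=1$ elsewhere. Let $K(v)$ be the union of the caps of $K$ with volume at most $v$. Put $v=(2^p+1)r^2$ and suppose that $K':=K\setminus K(v)$ is nonempty. By separation, $K'\subset M^-(r)$.

Let $Q$ be admissible, $x\in Q$ and $y\in K'$. Suppose that $(x+y)/2$ lies in a closed halfspace $H$ disjoint from $K$. Then $y\in2H-x$, so $|Q\cap(2H-x)|>2^pr^2$. Taking midpoints with $x$ gives $|Q\cap H|>r^2$, a contradiction.

Hence $(M^+(r)+K')/2\subset K$. The Brunn–Minkowski inequality now yields
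$$|M^+(r)\setminus M^-(r)|\le2^p|K(v)|. \tag{7}$$
As $v\to0$, $|K(v)|$ has order $v^{2/(p+1)}$ for a ball and order $v\log^{p-1}(1/v)$ for a polytope [2]. For fixed $K$ and $\kappa$, the same procedure thus has gap volume $O((\log n/n)^{2/(p+1)})$ for a ball and $O((\log n)^p/n)$ for a polytope.

## 4 Estimation of the Radius and the Optimal Value

A small gap volume does not exclude thin spikes of $M^{sup}$. Spikes matter for the radius and for the optimal value. In the plane they can be removed, so let $p=2$ for the following construction.

Consider triangles $T\subset D$ with ordered vertices $x,a,b$ and $|T|\ge1/n$. We use the coordinates $w\mapsto x+w_1(a-x)+w_2(b-x)$ and define the cells
$$T_{ij}:=[2^{-i-1},2^{-i})\times[2^{-j-1},2^{-j}),\qquad1\le i,j\le m .$$
A *staircase* is a set $U\subset\{1,\dots,m\}^2$ that is closed under increasing either index. There are at most $4^m$ staircases.

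To round the triangles, apply an area-preserving affine map under which $D$ has diameter at most $C$. Let $T'$ arise from $T$ by moving its vertices to a $cn^{-6}$-net of $D$. At most $Cn^{36}$ triangles $T'$ occur.

Each cell has area at least $1/(8n^3)$, and rounding changes it by a set of area at most $Ccn^{-6}$. For any two sets of positive area,
$$\big\||A|^{-1/2}1_A-|A'|^{-1/2}1_{A'}\big\|_2^2\le2|A\triangle A'|/|A| .$$
For small $c$ we therefore have
$$n\sum_{i,j}(\theta(T_{ij})-\theta(T'_{ij}))^2\le1. \tag{8}$$

Let $q(t):=\mathbb E(t+\xi)_+^2$ with $\xi$ standard normal. Then $q(t)\le1/2$ for $t\le0$, and $q(t)\ge(1+t^2)/2$ for $t\ge0$. Put
$$N(T,U):=\Big(n\sum_{(i,j)\in U}Z(T'_{ij})_+^2\Big)^{1/2},\qquad\nu(T,U):=\Big(\sum_{(i,j)\in U}q\big(\sqrt n\,\theta(T_{ij})\big)\Big)^{1/2}.$$

The variable $N$ is a 1-Lipschitz function of independent standard normal variables. Its variance is at most one, so $|\mathbb EN-(\mathbb EN^2)^{1/2}|\le1$. By (8), $|(\mathbb EN^2)^{1/2}-\nu|\le1$. Gaussian concentration and a union bound give $\tau=C\sqrt{\log n+\kappa}$ such that
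$$\Omega_2:=\{|N(T,U)-\nu(T,U)|\le\tau\text{ for all }T,U\}$$
has probability at least $1-e^{-\kappa}$.

Call $T$ *violating* if $N(T,U)>\sqrt{\#U/2}+\tau$ for some staircase $U$. Define
$$\tilde M^{sup}:=\{x\in M^{sup}:\ \operatorname{conv}(\{x\}\cup M^{sub})\text{ contains no violating triangle}\}.$$

**Theorem 2.** Let $p=2$ and $g_0\in\mathcal G$. On $\Omega_1\cap\Omega_2$, hence with probability at least $1-2e^{-\kappa}$, we have $M^{sub}\subset M_0\subset\tilde M^{sup}$. If $g_0$ is quasiconvex, then on this event
$$M^-(r)\subset M^{sub}\subset M_0\subset\tilde M^{sup}\subset M^+(r),\qquad r^2=C(\log n+\kappa)^{3/2}/n .$$

**Proof.** A triangle in $M_0$ has $\nu(T,U)\le\sqrt{\#U/2}$, so it is not violating. This gives $M_0\subset\tilde M^{sup}$.

Only the inclusion in $M^+(r)$ remains. As before we may assume $|I|>0$. Let $x\in\tilde M^{sup}\setminus M_0$. The two boundary rays of $\Gamma=\operatorname{cone}(x,I)$ touch $I$ at points $a$ and $b$. Let $T$ be the triangle with vertices $x,a,b$, and put
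$$Q=\operatorname{conv}(\{x\}\cup(M_0\cap\Gamma)).$$

Each ray of $\Gamma$ meets $[a,b]\subset M_0$. The argument after (6) therefore gives $Q\setminus M_0\subset T$. The complement of $\Gamma$ is a union of two halfplanes that miss $I$. By Lemma 3(iii),
$$\delta(Q)^2\le6\rho^2+\int_T(g_0)_+^2. \tag{9}$$
If $|T|<1/n$, this proves that $Q$ is admissible.

Otherwise let $v=(g_0)_+$ in the coordinates of $T$. If $w,w'\in T$ and $w'\le w$ coordinatewise, then $w$ lies in the convex hull of $w'$, $a$ and $b$. Quasiconvexity gives $v(w)\le v(w')$.

Put $v_{ij}=v(2^{-i},2^{-j})$. Then $U=\{(i,j):v_{ij}>0\}$ is a staircase, and $\theta(T_{ij})\ge v_{ij}|T_{ij}|^{1/2}$ on $U$. Furthermore, $v\le v_{ij}$ on the part of $T$ in
$$[2^{-i},2^{-i+1})\times[2^{-j},2^{-j+1}).$$
This rectangle has area $4|T_{ij}|$, and these rectangles cover $T$ up to area $4/n$. Hence
$$\int_Tv^2\le4\sum_{(i,j)\in U}\theta(T_{ij})^2+4/n .$$

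Since $T$ is not violating,
$$\frac{\#U}2+\frac n2\sum_{(i,j)\in U}\theta(T_{ij})^2\le\nu(T,U)^2\le\Big(\sqrt{\#U/2}+2\tau\Big)^2 .$$
With $\#U\le m^2$ this gives $n\sum_U\theta(T_{ij})^2\le6m\tau+8\tau^2$. By (9), $Q$ is $r$-admissible. □

Let $f$ be a known objective function on $D$, and let $\Phi(Q):=\inf_Qf$, with $\Phi(\emptyset)=\infty$. Following [17], a pair of approximations yields the interval $[\Phi(A^{sup}),\Phi(A^{sub})]$ and the radius
$$\hat\Delta(A^{sub},A^{sup}):=\sup_{x\in A^{sup}}d(x,A^{sub}).$$
If the pair encloses $M_0$, the interval contains $\Phi(M_0)$ and the radius bounds $d_H(A^{sub},M_0)$.

Now let $Q$ be admissible for $r=1/(2\sqrt n)$. By Lemma 1, with probability at least $1/4$ the interval of any valid pair also contains $\Phi(Q)$, and its radius is at least $d_H(Q,M_0)$. The next result gives the corresponding upper bounds.

**Corollary.** Let $g_0\in\mathcal G$ be quasiconvex.

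(i) Let $p\ge2$ and let $r$ be as in Theorem 1. On $\Omega_1$, every quasiconvex $f$ satisfies
$$\Phi(M^{sub})\le\sup\{\Phi(Q):\delta(Q)\le r\}.$$

(ii) Let $p=2$ and let $r$ be as in Theorem 2. On $\Omega_1\cap\Omega_2$, every $f$ satisfies
$$\Phi(\tilde M^{sup})\ge\inf\{\Phi(Q):\delta(Q)\le r\},$$
and $\hat\Delta(M^{sub},\tilde M^{sup})\le2\Delta(r)$.

**Proof.** The first claim in (ii) follows from Theorem 2. If $|I|=0$, the empty set and all singletons are admissible, and the other two bounds are infinite. So let $|I|>0$. By Lemma 3(iii), $M_0\setminus H$ is admissible for every halfspace $H$ whose interior misses $I$.

For (i), choose such an $H$ containing the convex set $\{f<\Phi(I)\}$. Then $\Phi(M^{sub})\le\Phi(I)\le\Phi(M_0\setminus H)$.

For the radius, let $y\in M_0\setminus I$ and let $y'$ be its nearest point in $I$. Take $H=\{w:(y-y')\cdot(w-y')>0\}$. Then $d(y,I)\le d(y,M_0\setminus H)\le\Delta(r)$. By Theorem 2, each point of $\tilde M^{sup}$ is within $\Delta(r)$ of $M_0$. Since $I\subset M^{sub}$, the claim follows. □

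## 5 Lower Bounds

Let $u$ be a random function with finitely many possible values, and let $u'$ be an independent copy. The likelihood ratio of the mixture of the $P_{g+u}$ with respect to $P_g$ has second moment $\mathbb E\exp(n\langle u,u'\rangle)$. If this tends to one, the total variation distance tends to zero. We then call the mixture *indistinguishable* from $P_g$.

**Lemma 5.** Let $u_1,\dots,u_k\ge0$ satisfy $n\sum_j\langle u_i,u_j\rangle\le A$ for all $i$, and let $1\le J\le k$. There is a random set $\sigma$ of $J$ indices such that $u=\max_{i\in\sigma}u_i$ satisfies
$$\mathbb E\exp(n\langle u,u'\rangle)\le\exp(2Ae^AJ^2/k).$$

**Proof.** Split the indices into $J$ blocks of size at least $k/(2J)$. Choose one index from each block, uniformly and independently.

Given the independent copy $\sigma'$, put $X_i=n\sum_{j\in\sigma'}\langle u_i,u_j\rangle$. Then $0\le X_i\le A$, $\sum_iX_i\le JA$, and $n\langle u,u'\rangle\le\sum_{i\in\sigma}X_i$. Since $e^{X_i}\le1+e^AX_i$, the conditional expectation is at most $\exp\big(e^A(2J/k)\sum_iX_i\big)$. □

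**Theorem 3.** Let $D=[-1/2,1/2]^p$. There are $c,\gamma>0$ and $n_0$, depending only on $p$, with the following property. Let $n\ge n_0$, and let $(A^{sub},A^{sup})$ satisfy (1) at least for the quasiconvex members of $\mathcal G$.

(i) Let $g_0=-1$ on the ball $\{\|x\|\le1/4\}$ and $g_0=1$ elsewhere. With probability at least $1/4$,
$$|A^{sup}\setminus A^{sub}|\ge|M_0\setminus A^{sub}|\ge c(\log n/n)^{2/(p+1)} .$$

(ii) Let $p=2$ and $r^2=c(\log n)^{3/2}/n$. For some quasiconvex $g_0\in\mathcal G$, we have $A^{sup}\not\subset M^+(r)$ with probability at least $1/4$.

(iii) Let $p\ge3$, $r=n^{\gamma-1/2}$ and $f(x)=x_p$. For some quasiconvex $g_0\in\mathcal G$ with $\Delta(r)<\infty$, we have with probability at least $1/4$ both $A^{sup}\not\subset M^+(r)$ and
$$\hat\Delta(A^{sub},A^{sup})\ge\Phi(A^{sub})-\Phi(A^{sup})\ge n^\gamma\Delta(r).$$

**Proof.** All asymptotic statements below are uniform in the pair.

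**(i)** Let $v=c_1\log n/n$. The ball has $k\asymp v^{-(p-1)/(p+1)}$ disjoint caps of volume $v$. Choose $c_1$ so small that $\lambda^2:=4nv\le(\log k)/400$.

Remove each cap independently with probability $\pi=k^{-2/3}$, by changing the value there to $1$. All resulting functions are quasiconvex. Their mixture is indistinguishable from $P_{g_0}$, because
$$\big(1+\pi^2(e^{\lambda^2}-1)\big)^k\to1 .$$

Under $P_{g_0}$, the likelihood ratio for removing cap $i$ is $L_i=\exp(\lambda\xi_i-\lambda^2/2)$ with $\xi_i$ standard normal. With probability tending to one, all $\xi_i\ge-2\sqrt{\log k}$, and hence all $L_i\ge k^{-1/6}$. The same is true under the mixture.

Given the data, the removals are independent with odds $\pi L_i/(1-\pi)$. Suppose that all $L_i\ge k^{-1/6}$ and that $A^{sub}$ meets at least $k/2$ caps. Then the conditional probability that none of these caps was removed is at most $(1+k^{-5/6})^{-k/2}\to0$.

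By (1), $A^{sub}$ therefore misses at least $k/2$ caps with probability at least $3/4-o(1)$. This holds under the mixture and hence under $P_{g_0}$. Since $M_0\subset A^{sup}$ with probability at least $3/4$ and $kv\asymp v^{2/(p+1)}$, the claim follows.

**(ii)** Let $M^*\subset D$ be a regular polygon with circumradius $1/2$ and $N=\lceil n^{1/6}\rceil$ vertices. At each vertex use affine coordinates in which this vertex is $0$ and its neighbors are $(10,0)$ and $(0,10)$. The corner $T=\{w\ge0:w_1+w_2<1\}$ has area of order $n^{-1/2}$.

Let $K$ be $M^*$ without its $N$ corners. Define $g^*=-1$ on $K$, $g^*=0$ on the corners, and $g^*=1$ outside $M^*$.

Put $l=\lfloor(\log_2n)/5\rfloor$. In a given corner define, for $1\le i,j\le l$,
$$A_{ij}=\{w\ge0:2^iw_1+2^jw_2<1\},\qquad u_{ij}=(n|A_{ij}|)^{-1/2}1_{A_{ij}} .$$
Then $|A_{ij}|=2^{-i-j}|T|\ge cn^{-9/10}$, so $u_{ij}\le1$ for large $n$. Moreover,
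$$n\langle u_{ij},u_{i'j'}\rangle\le2\cdot2^{-(|i-i'|+|j-j'|)/2}.$$

Choose a corner uniformly at random. In this corner choose $u$ by Lemma 5, with $k=l^2$ and $J=\lfloor c_1l^{3/2}\rfloor$. Each $A_{ij}$ is cut from $M^*$ by a halfplane, so $g^*+u$ is quasiconvex. For small $c_1$,
$$\mathbb E\exp(n\langle u,u'\rangle)\le1+N^{-1}\exp(Cc_1^2l)\to1 .$$
Hence $M^*\subset A^{sup}$ has probability at least $3/4-o(1)$ for some $g_0=g^*+u$.

It remains to show that the chosen vertex is not in $M^+(r)$. Let $Q$ be a convex set containing it. The rectangles
$$R_{ij}=[2^{-i-2},2^{-i-1})\times[2^{-j-2},2^{-j-1})\subset A_{ij}$$
are disjoint and have area $|A_{ij}|/8$. If $Q$ contains at least half of each $R_{ij}$ with $(i,j)\in\sigma$, then $\delta(Q)^2\ge J/(16n)$.

Otherwise half of some $R_{ij}$ lies outside $Q$. Its image under $w\mapsto2^{\min(i,j)+2}w$ also lies outside $Q$, because $0\in Q$. This image is contained in $\{w\ge0:1\le w_1+w_2\le4\}\subset K$. Thus $\delta(Q)^2\ge cn^{-9/10}\ge J/(16n)$.

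In both cases $Q$ is not $r$-admissible if the constant in $r$ is small.

**(iii)** Put $\eta=n^{-1/(8p)}$ and $\gamma=1/(320p^2)$. We describe the point $x=(\eta^2y,z/4)$ by the coordinates $(y,z)\in R^{p-1}\times R$ and write $\operatorname{vol}$ for volume in these coordinates. Let
$$K=\{\|y\|\le z\le1\},\qquad M^*=\{\|y\|\le z+\eta,\ z\le1\}.$$
Define $g^*=-1$ on $K$, $g^*=0$ on $M^*\setminus K$, and $g^*=1$ elsewhere. Let $g^{**}=g^*+n^{-1}1_{M^*\setminus K}$. The laws $P_{g^*}$ and $P_{g^{**}}$ are indistinguishable.

*The mixture.* Choose unit vectors $\pm e_1,\dots,\pm e_k\in R^{p-1}$ at mutual distances at least $3\sqrt\eta$, with $k\ge c\eta^{-1/2}$. This is where $p\ge3$ is used. Let
$$A_i=\{(y,z)\in M^*:|e_i\cdot y|>z\},\qquad u_i=b1_{A_i},\qquad b=(n|A_1|)^{-1/2}.$$

Put $t=z+\eta$. The section of $A_i$ at height $z$ has volume at most $Ct^{p-1}(\eta/t)^{p/2}$. For $z\ge1/2$ this is its exact order. Hence $\operatorname{vol}A_i\asymp\eta^{p/2}$ and $b\to0$.

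If $(y,z)\in A_j$ and $t>0$, then $y/t$ is within $\sqrt{2\eta/t}$ of $e_j$ or $-e_j$. So a point at this height belongs to at most $Ct^{-(p-2)/2}$ of the sets $A_j$. Integration over $t$ gives
$$\sum_j\operatorname{vol}(A_i\cap A_j)\le C\eta^{p/2}.$$

Thus Lemma 5 applies with a constant $A$. We take $J=\lceil\eta^{-1/5}\rceil$, so that $J^2/k\to0$. The functions $g^{**}+u$ are quasiconvex and have constraint set $K$. Their mixture is indistinguishable from $P_{g^*}$.

For one of these functions, which we take as $g_0$, the inclusions $A^{sub}\subset K$ and $M^*\subset A^{sup}$ hold together with probability at least $1/2-o(1)$. On this event
$$\hat\Delta(A^{sub},A^{sup})\ge\Phi(A^{sub})-\Phi(A^{sup})\ge\eta/4. \tag{10}$$

*The benchmark.* Put $h=\eta^{1+1/(5p)}$ and let $Q$ be $r$-admissible. Since $nr^2\le\eta^{-1/20}$,
$$\operatorname{vol}(K\setminus Q)+\operatorname{vol}(Q\setminus M^*)\le4r^2\eta^{2-2p}\le\eta^{6p}. \tag{11}$$
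Let $K'$ consist of the points whose coordinate ball of radius $\eta^2$ lies in $K$. Then $K'\subset Q$, since otherwise $Q$ would miss half of such a ball, contrary to (11).

Let $x'=(y',z')\in Q$. The ball of radius $\eta^2$ about $(0,1-2\eta^2)$ lies in $K'$. If $z'>1+h$ or $\|y'\|>3$, the midpoints between $x'$ and this ball lie in $Q\setminus M^*$. This contradicts (11).

Now suppose $z'<-h$. For each $i\in\sigma$ choose the sign of $e_i$ so that $e_i\cdot y'\ge0$, and put
$$R_i=\{(y,z)\in K':z\ge1/2,\ e_i\cdot y>z-h\}.$$
On $R_i$ we have $\|y/z-e_i\|\le2\sqrt h$, so these sets are disjoint. Since $\eta^2=o(h)$, they satisfy $\operatorname{vol}R_i\ge ch^{p/2}$.

The disjoint sets $(x'+R_i)/2$ lie in $Q\cap\{e_i\cdot y>z\}$, where $g_0\ge b$. Therefore
$$n\delta(Q)^2\ge cJ(h/\eta)^{p/2}\ge c\eta^{-1/10}>nr^2,$$
a contradiction.

We have shown that
$$K'\subset Q\subset\{\|y\|\le3,\ -h\le z\le1+h\}.$$
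In particular, the apex $(0,-\eta)$ of $M^*$ is not in $M^+(r)$.

The set $K'$ contains the axis for $2\eta^2\le z\le1-\eta^2$. In the original coordinates, $Q$ and $K$ lie within $3\eta^2$ of the axis. Hence $\Delta(r)\le Ch$. Since $\eta/h=n^{1/(40p^2)}$, the assertion follows from (10). □

For the ball, (7) bounds the volume benchmark by $Cr^{4/(p+1)}$. Part (i) therefore shows that neither assertion of Theorem 1(ii) can hold with $nr^2=o(\log n)$ and probability above $3/4$. Part (ii) shows that the exponent $3/2$ in Theorem 2 is exact. By part (iii), Theorem 2 and the radius bound of the Corollary do not extend to $p\ge3$ with any logarithmic factor.
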